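# Sharp Regret Bounds for Walrasian Equilibria in Combinatorial Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study combinatorial markets with $n\ge2$ players and $m$ resources in which item prices must clear the market exactly while players may have positive regret. Duguet, Harks, Schmidt, and Schwarz characterized the minimum total regret by an allocation-dependent configuration LP. They placed it between the classical additive integrality gap and $1+(n-1)u_{\max}$ times this gap, where $u_{\max}$ is the largest capacity, and left open whether this factor is tight. We determine the best factor for all $n$, $m$, and $u_{\max}$. For $m\ge2$ single-unit items it drops from $n$ to $\min\{n,2m-2\}$. For one resource of capacity two it is $2n-2$, and in all other multi-unit cases their factor is attained.

For downward-closed strategy spaces, we then prove bounds that grow with neither $n$ nor the capacities. With arbitrary valuations, the market can be cleared so that at most $3m$ players have positive regret. With nonnegative valuations, the best allocation-dependent integrality ratio is at most ten times the classical one. With XOS valuations and 0/1 bundles, a regret of at most $1/(e-1)$ times the achieved welfare is possible, and this constant is optimal. The constructions lead to polynomial-time algorithms under standard oracle assumptions.

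*Key words and phrases.* Walrasian equilibria, Regret, Configuration LP, Market clearing, Iterative rounding, Local search.

## 1. Introduction

Item prices are the simplest way to coordinate a market for indivisible goods. Suppose that resources $R=\{1,\dots,m\}$ with integer capacities $u=(u_j)_{j\in R}$ are offered to players $N=\{1,\dots,n\}$. Player $i$ has a finite set $X_i\subset\mathbb Z_+^m$ of bundles and a valuation $\pi_i:X_i\to\mathbb R$. An allocation $x$ and prices $\lambda\ge0$ form a *Walrasian equilibrium* if

(a) no capacity is exceeded,

(b) every resource that is not sold out has price zero, and

(c) every $x_i$ maximizes the utility $\pi_i(z)-\lambda^\top z$ over $z\in X_i$.

Such a pair exists exactly when the value $\rho$ of the configuration LP equals the optimal welfare $\mathrm{OPT}$ (Bikhchandani and Mamer 1997).

Duguet et al. (2025) keep (a) and (b) and minimize the *regret*, the total utility that the players lose relative to (c). Their main theorem expresses the minimum regret as
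$$r^*=\min_x\ \bigl(\pi^{\mathrm{LP}}_x-\pi(x)\bigr).$$
Here $x$ ranges over the feasible allocations, $\pi(x)$ is the welfare, and $\pi^{\mathrm{LP}}_x$ is the value of the configuration LP without the capacity constraints that are slack at $x$. In terms of the classical integrality gap $\iota^*=\rho-\mathrm{OPT}$, they obtain
$$\iota^*\le r^*\le\bigl(1+(n-1)u_{\max}\bigr)\,\iota^*.\tag{1}$$

The left inequality is an equality if valuations are monotone and every player can accept every bundle. A single cardinality or knapsack constraint destroys this hypothesis, and the available guarantee then deteriorates with the size of the market. Duguet et al. show that the factor in (1) is unavoidable for a prescribed allocation. They leave open whether it is unavoidable for $r^*$ itself.

### 1.1. Our Results

**Characterization Results.** We answer this question by finding the best constant in (1) for all parameter values.

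**Theorem 3.1 (Informal).** *Let $n\ge2$ and $(m,U)\ne(1,1)$. Among all markets with $n$ players, $m$ resources, capacities at most $U$, and $\iota^*>0$, the maximum of $r^*/\iota^*$ equals*
$$\begin{cases}\min\{n,\,2m-2\},&\text{if }U=1,\\ 2n-2,&\text{if }(m,U)=(1,2),\\ 1+(n-1)U,&\text{otherwise.}\end{cases}$$

For single-unit items, the loss is therefore bounded independently of the number of players. The proof uses a price adjustment that also raises the prices of sold-out resources.

**Regret Bounds.** By Theorem 3.1, substantially better bounds for multi-unit markets need an additional hypothesis. We assume that strategy spaces are *downward-closed*: a player who can receive a bundle can also receive any part of it. This admits cardinality, matroid, knapsack, and all other packing constraints, as well as the unconstrained case.

**Theorem 4.2 (Informal).** *For downward-closed strategy spaces and arbitrary valuations, conditions (a) and (b) can be met so that all but at most $3m$ players satisfy (c). If valuations are nonnegative, the regret is at most the sum of the $\min\{3m,n\}$ largest individual maximum valuations.*

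Duguet et al. prove such a regret bound, with $m$ in place of $3m$, for monotone valuations on the full bundle domain. Outside this case, their results give it only after multiplication by $1+(n-1)u_{\max}$.

Our next result compares the two LPs in their main theorem. Measured as ratios, the two gaps agree up to an absolute constant, instance by instance.

**Theorem 4.5 (and Corollary 4.6, Informal).** *For downward-closed strategy spaces and nonnegative valuations with $\mathrm{OPT}>0$, we have $r^*\le3\rho$ and*
$$\frac{\rho}{\mathrm{OPT}}\le\min_x\frac{\pi^{\mathrm{LP}}_x}{\pi(x)}\le10\,\frac{\rho}{\mathrm{OPT}}.$$

For XOS valuations on single-unit items, the two worst-case ratios coincide and equal $e/(e-1)$.

**Theorem 4.8 (Informal).** *For XOS valuations on downward-closed sets of 0/1 bundles, conditions (a) and (b) can be met by a pair $(x,\lambda)$ with regret at most*
$$\min\Bigl\{\frac1{e-1},\ \frac1{\sqrt{\min_j u_j}}\Bigr\}\,\pi(x).$$

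This includes non-monotone submodular valuations. It extends the XOS bound of Duguet et al., which needs monotone valuations, single-unit items, and the full bundle domain.

**Polynomial-Time Algorithms.** Theorem 5.1 turns these constructions into deterministic algorithms based on valuation and demand oracles. The two local search algorithms lose an arbitrarily small constant, and the one for XOS valuations also needs an XOS oracle.

**Lower Bounds.** Theorems 4.2 and 4.5 fail without downward closure. The constant $1/(e-1)$ and the order $(\min_ju_j)^{-1/2}$ are optimal. We do not determine the best replacements for $3m$ and $10$, but show that they are at least $m$ and $2$.

### 1.2. Related Work

**1.2.1. Existence of Walrasian Equilibria.** Equilibria exist for gross substitutes (Kelso and Crawford 1982), and the LP criterion of Bikhchandani and Mamer (1997) decides existence in general. Its quantitative version by Duguet et al. (2025) is the work closest to ours. We adopt their model and notation and know of no earlier improvement of (1). Their XOS bound rests on the LP rounding of Feige (2009), whose ratio refers to $\rho$ rather than to $\pi_x^{\mathrm{LP}}$.

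**1.2.2. Relaxations of Walrasian Equilibria.** Starting with Starr (1969), Shapley–Folkman arguments have been used to bound the mismatch between supply and demand. Nguyen et al. (2016) and Nguyen and Vohra (2024) bound it good by good. Maggiar and Candogan (2026) bound the residual of the coupling constraints for M-convex objectives. The markup equilibria of Milgrom and Watt (2026) are feasible but may leave goods unallocated. In Theorem 4.2, no mismatch remains on any resource with a positive price.

Other relaxations retain market clearing. Chen and Rudra (2008) satisfy two thirds of the players in single-minded auctions. Fu et al. (2012) and Lehmann (2020) restrict the deviations available to a player.

**1.2.3. Rounding and Local Search.** Lemma 4.4 is a one-sided form of the iterative rounding of Beck and Fiala (1981) and Karp et al. (1987). Lemma 4.3 is an exchange argument for a smoothed Nash product, of the kind used by Fain et al. (2018). Setting players aside to take leftovers follows the idea of absorption in extremal combinatorics (Rödl et al. 2006). Our contribution in Section 4.1 is to combine these tools so that the market clears exactly.

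Section 4.2 sums marginal contributions as in Vetta (2002). Section 4.3 uses supporting prices (Dobzinski et al. 2010) as bids, as do Christodoulou et al. (2016). Its potential comes from the covering games of Gairing (2009); see also Filmus and Ward (2012). For larger capacities, we modify a recursion of Chandan et al. (2021) so that the associated prices vanish on slack resources.

## 2. Model

A market is a tuple $I=(N,R,u,X,\pi)$ with $X=\times_{i\in N}X_i$. Capacities are positive integers, since resources of capacity zero can be deleted. Each $X_i\subset\mathbb Z_+^m$ contains $0$, all its bundles satisfy $z\le u$, and $\pi_i(0)=0$.

For $x\in X$, let $\ell(x)=\sum_ix_i$ and $\pi(x)=\sum_i\pi_i(x_i)$. The feasible allocations form the set $X(u)=\{x\in X:\ell(x)\le u\}$, and $\mathrm{OPT}=\max_{x\in X(u)}\pi(x)$. We write $V_i=\max_{z\in X_i}\pi_i(z)$, so $0\le V_i\le\mathrm{OPT}$.

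Resource $j$ is *slack* at $x\in X(u)$ if $\ell_j(x)<u_j$, and *binding* otherwise. We call $(x,\lambda)\in X(u)\times\mathbb R_+^m$ a *clearing pair* if $\lambda$ vanishes on all slack resources. For $\lambda\ge0$, define
$$v_i(\lambda)=\max_{z\in X_i}\{\pi_i(z)-\lambda^\top z\}\ge0,\qquad\mu(\lambda)=\sum_{i\in N}v_i(\lambda)+\lambda^\top u.$$
A bundle attaining $v_i(\lambda)$ is *demanded* at $\lambda$. The regret of player $i$ is $v_i(\lambda)-\pi_i(x_i)+\lambda^\top x_i$, and $\mathrm{Reg}(x,\lambda)$ is the sum of these regrets. For $x\in X(u)$, the definitions give
$$\gamma(x,\lambda):=\mu(\lambda)-\pi(x)=\mathrm{Reg}(x,\lambda)+\lambda^\top(u-\ell(x)).\tag{2}$$
In particular, a clearing pair has regret $\mu(\lambda)-\pi(x)$. Let $r(x)$ be the least regret of a clearing pair with allocation $x$, and let $r^*=\min_{x\in X(u)}r(x)$.

The *configuration LP* chooses a probability distribution $\alpha_i$ on each $X_i$. It maximizes expected welfare subject to the expected load satisfying $\ell(\alpha)\le u$. Its value is $\rho$, and $\iota^*=\rho-\mathrm{OPT}$. Deleting the constraints of the resources that are slack at $x$ gives the value $\pi_x^{\mathrm{LP}}\ge\rho$. A player is *fractional* if $\alpha_i$ is not a point mass. We use two standard facts.

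- **Duality.** We have $\rho=\min_{\lambda\ge0}\mu(\lambda)$. For optimal $\alpha$ and $\lambda$, every bundle in the support of $\alpha_i$ is demanded at $\lambda$, and $\lambda_j>0$ implies $\ell_j(\alpha)=u_j$.
- **Vertices.** If a product of $k$ simplices is intersected with $t$ linear constraints, every vertex has at most $k+t$ positive entries. Hence it has at most $t$ fractional players.

**Theorem 2.1** (Duguet et al. 2025, Theorems 3.3 and 4.4). *Every $x\in X(u)$ satisfies*
$$\rho-\pi(x)\le r(x)=\pi_x^{\mathrm{LP}}-\pi(x)\le\bigl(1+(n-1)u_{\max}\bigr)\bigl(\rho-\pi(x)\bigr).$$

**Definition 2.2** (Binary and Downward-Closed Markets). A market is *binary* if $X_i\subseteq\{0,1\}^m$ for all $i$; its capacities may be arbitrary. It is *downward-closed* if $z\in X_i$, $y\in\mathbb Z^m_+$, and $y\le z$ imply $y\in X_i$.

## 3. Characterizing the Worst-Case Regret

Let $\kappa(n,m,U)$ be the least number such that $r^*\le\kappa(n,m,U)\,\iota^*$ in every market with $n$ players, $m$ resources, and $u_{\max}\le U$. Markets with one player or with only one unit for sale always have an exact equilibrium, so we exclude them.

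**Theorem 3.1.** *For $n\ge2$ and $(m,U)\neq(1,1)$,*
$$\kappa(n,m,U)=\begin{cases}\min\{n,\,2m-2\},&\text{if }U=1,\\ 2n-2,&\text{if }(m,U)=(1,2),\\ 1+(n-1)U,&\text{otherwise.}\end{cases}$$
*In each case, some market has $\iota^*=1$ and $r^*=\kappa(n,m,U)$.*

We first derive the upper bound for $U=1$, in a form that applies to all binary markets. We then construct the extremal markets.

### 3.1. Price Adjustment in Binary Markets

Call $x\in X(u)$ *maximal* if no player with $x_i=0$ has a bundle of positive value that uses only slack resources. In a binary market such a bundle could be added to $x$, so every welfare-optimal allocation is maximal.

**Theorem 3.2.** *In a binary market with $\|u\|_1\ge2$, every maximal $x$ and every $\lambda\ge0$ satisfy*
$$r(x)\le\min\{n,\,2\|u\|_1-2\}\,\gamma(x,\lambda).$$

*Proof.* If no resource is slack, then $(x,\lambda)$ is a clearing pair with regret $\gamma(x,\lambda)$. Otherwise, $t:=\|\ell(x)\|_1\le\|u\|_1-1$. Let $d$ be the sum of the prices of the slack resources. Slacks are integral, so (2) gives $d\le\gamma(x,\lambda)$.

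Obtain $\bar\lambda$ from $\lambda$ by setting the prices of slack resources to zero. A binary bundle becomes cheaper by at most $d$. Hence $v_i(\bar\lambda)\le v_i(\lambda)+d$ for all $i$, while $\bar\lambda^\top u\le\lambda^\top u-d$. It follows that
$$\mathrm{Reg}(x,\bar\lambda)\le\gamma(x,\lambda)+(n-1)d\le n\,\gamma(x,\lambda).$$

Now obtain $\hat\lambda$ from $\bar\lambda$ by adding $d$ to the price of every binding resource. Consider a player with $x_i=0$ and a bundle $z\in X_i$. If $z$ uses a binding resource, then $\hat\lambda^\top z\ge\lambda^\top z$. Otherwise, maximality gives $\pi_i(z)\le0\le v_i(\lambda)$. Thus $v_i(\hat\lambda)\le v_i(\lambda)$.

At most $t$ players have $x_i\ne0$, and each satisfies $v_i(\hat\lambda)\le v_i(\bar\lambda)\le v_i(\lambda)+d$. The binding resources have total capacity at most $t$, so $\hat\lambda^\top u\le\lambda^\top u-d+td$. Therefore
$$\mathrm{Reg}(x,\hat\lambda)\le\gamma(x,\lambda)+(2t-1)d\le\gamma(x,\lambda)+(2\|u\|_1-3)d\le(2\|u\|_1-2)\,\gamma(x,\lambda).$$
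Both $(x,\bar\lambda)$ and $(x,\hat\lambda)$ are clearing pairs, which proves the claim. ∎

### 3.2. Extremal Markets

A lower bound on $r^*$ has to cover every allocation. The next lemma makes one allocation expensive to price and gives all others low welfare.

**Lemma 3.3.** *Let $x,z\in(\mathbb Z_+^m)^n$ satisfy*
$$\ell_1(x)=u_1-1,\qquad z_{i1}=u_1\quad(i\in N),\qquad\ell_j(x)=\ell_j(z)=u_j\quad(j\ge2).$$
*Put $X_i=\{0,x_i,z_i\}$ and $H=\{i:x_i\ne0\}$. Suppose that $x$ is the only feasible allocation that gives every player in $H$ a nonzero bundle and sells out all resources $j\ge2$. Then there are valuations with $\iota^*=1$ and $r^*\ge1+(n-1)u_1$.*

*Proof.* Let $K=1+(n-1)u_1$ and $\lambda=(1,K,\dots,K)$. For a nonzero bundle $y\in X_i$, set $\pi_i(y)=\lambda^\top y+K$ if $i\in H$, and $\pi_i(y)=\lambda^\top y$ otherwise. Every $x_i$ is demanded at $\lambda$, so (2) gives $\mu(\lambda)=\pi(x)+1$. Moreover,
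$$\pi(z)-\pi(x)=\ell_1(z)-\ell_1(x)=K.$$
Putting weight $1/K$ on $z$ and weight $1-1/K$ on $x$ yields load $u$ and value $\pi(x)+1$. Hence $\rho=\mu(\lambda)=\pi(x)+1$.

Let $x'\ne x$ be feasible. Either a player in $H$ receives nothing and has regret $K$ at $\lambda$, or a unit of price $K$ is unsold. By (2), $\rho-\pi(x')=\gamma(x',\lambda)\ge K$. Thus $x$ is welfare-optimal, $\iota^*=1$, and $r(x')\ge K$ by Theorem 2.1.

Finally, $z$ satisfies all capacity constraints that bind at $x$. Hence $r(x)=\pi_x^{\mathrm{LP}}-\pi(x)\ge\pi(z)-\pi(x)=K$. ∎

*Proof of Theorem 3.1.* Players with $X_i=\{0\}$ and resources that occur in no bundle affect neither $r^*$ nor $\iota^*$. Our lower-bound markets may therefore have fewer than $n$ players or $m$ resources.

*Case $U\ge3$.* The upper bound is (1). Take one resource of capacity $U$, the allocation $x=(1,U-2,0,\dots,0)$, and $z_i=U$ for all $i$. If some player receives $U$ units, then player 1 or player 2 receives nothing. Hence Lemma 3.3 applies.

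*Case $U=2$, $m\ge2$.* The upper bound is again (1). Take $u=(2,1)$, $x_1=(1,1)$, and $x_i=0$ for $i\ge2$. Let $z_2=(2,1)$ and $z_i=(2,0)$ for $i\ne2$. If player 1 receives a nonzero bundle, nobody else can. Resource 2 is then sold only if she receives $x_1$. Hence Lemma 3.3 applies.

*Case $U=1$, $m\ge2$.* All markets in this case are binary with $\|u\|_1=m$. Theorem 3.2, applied to a welfare-optimal allocation and a minimizer of $\mu$, gives the upper bound.

For the lower bound, let $k=\min\{n,2m-2\}\ge2$. Arrange $k$ players on $\lfloor k/2\rfloor$ disjoint directed paths with two or three vertices each. These paths have $\lceil k/2\rceil\le m-1$ arcs in total. The resources are resource 1 and the arcs, all with capacity one. Let $x_i$ consist of the arc leaving $i$, if any. Let $z_i$ consist of resource 1 and the arc entering $i$, if any.

Suppose that a feasible allocation gives $z_i$ to player $i$. Then no other player $h$ receives $z_h$. If an arc $(h,i)$ exists, player $h\in H$ cannot receive $x_h$ either, so she receives nothing. Otherwise, $i$ starts a path and its outgoing arc is unsold. Lemma 3.3 thus gives $\iota^*=1$ and $r^*\ge k$.

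*Case $(m,U)=(1,2)$.* Let $x$ be welfare-optimal and let $\lambda$ minimize $\mu$, so that $\gamma(x,\lambda)=\iota^*$. If the resource is binding, then $r^*\le\iota^*$. Otherwise, at most one unit is sold, and we may assume $x_i=0$ for $i\ge2$. Then $\pi_1(x_1)=\mathrm{OPT}\ge V_1$, so player 1 has no regret at price zero. By (2),
$$r(x)=\sum_{i\ge2}V_i\le\sum_{i\ge2}\bigl(v_i(\lambda)+2\lambda\bigr)\le\mathrm{Reg}(x,\lambda)+(2n-2)\lambda\le(2n-2)\,\iota^*.$$

For equality, take $u=2$ and $X_1=\{0,1\}$ with $\pi_1(1)=2n$. For $i\ge2$, take $X_i=\{0,2\}$ with $\pi_i(2)=2$. Then $\mathrm{OPT}=2n$. Serving player 1 fully and player 2 with weight $1/2$ shows $\rho=\mu(1)=2n+1$. The allocation that serves player 1 forces price zero and has regret $2n-2$. All others have welfare at most $2$ and hence regret at least $2n-1$. ∎

## 4. Regret Bounds for Downward-Closed Markets

In a downward-closed market, unsold units cannot always be handed to some player. Excess demand, however, can always be removed. We will therefore look for possibly infeasible profiles that request every priced resource at least up to its capacity.

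**Lemma 4.1** (Rationing). *In a downward-closed market, let $z\in X$ and $P\subseteq N$ satisfy $\sum_{i\in P}z_i\le u$. Then some $x\in X(u)$ has $x_i=z_i$ for all $i\in P$ and $\ell_j(x)=\min\{\ell_j(z),u_j\}$ for all $j$.*

*Proof.* For each overloaded resource, decrease the requests of the players outside $P$ until its load equals its capacity. ∎

### 4.1. Few Players with Positive Regret

**Theorem 4.2.** *Every downward-closed market has a clearing pair $(x,\lambda)$ and a set $E$ of at most $3m$ players such that all players outside $E$ have regret zero and*
$$\mathrm{Reg}(x,\lambda)\le\sum_{i\in E}\bigl(V_i-\pi_i(x_i)\bigr).$$
*For nonnegative valuations, $r^*$ is thus at most the sum of the $\min\{3m,n\}$ largest values $V_i$.*

The proof sets aside $2m$ players who absorb the units left over by rounding. A *reserve* is a set $A$ of $2m$ players together with bundles $y_i\in X_i$ for $i\in A$. We put
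$$c_j=1+\sum_{i\in A}y_{ij}\qquad(j\in R)$$
and call $\prod_jc_j$ the *volume* of the reserve. A bundle $z$ is *small* if $\sum_jz_j/c_j<1$.

**Lemma 4.3.** *Suppose that a player $h\notin A$ has a bundle $y_h$ that is not small. Then exchanging a suitable member of $A$ for $h$ multiplies the volume by at least $1+1/(2m+1)$.*

*Proof.* Let $c'=c+y_h$. Then
$$\prod_jc'_j\ge\Bigl(1+\sum_j\frac{y_{hj}}{c_j}\Bigr)\prod_jc_j\ge2\prod_jc_j.$$
We have $\sum_{i\in A\cup\{h\}}\sum_jy_{ij}/c'_j\le m$. Hence one of these $2m+1$ players, say $i$, satisfies $\sum_jy_{ij}/c'_j\le m/(2m+1)$. Removing her leaves a reserve of volume
$$\prod_j(c'_j-y_{ij})\ge\Bigl(1-\sum_j\frac{y_{ij}}{c'_j}\Bigr)\prod_jc'_j\ge\frac{2m+2}{2m+1}\prod_jc_j.$$
Since the volume has grown, $i\ne h$. ∎

**Lemma 4.4.** *Let $F\subseteq N$, and let $\alpha=(\alpha_i)_{i\in F}$ be distributions supported on small bundles. There are bundles $y_i\in\operatorname{supp}\alpha_i$ such that*
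$$\sum_{i\in F}y_{ij}>\ell_j(\alpha)-c_j\qquad\text{for all }j\in R.$$

*Proof.* Start with $J=R$ and $\beta=\alpha$, and repeat the following step. Consider the polytope of all tuples $\beta'$ of distributions with $\operatorname{supp}\beta'_i\subseteq\operatorname{supp}\beta_i$ for $i\in F$ and $\ell_j(\beta')=\ell_j(\alpha)$ for $j\in J$. It contains $\beta$. Replace $\beta$ by one of its vertices, so that at most $|J|$ players are fractional. If none is, stop.

Otherwise, let $q_j$ be the expected load of the fractional players on resource $j$. Their bundles are small, so $\sum_{j\in J}q_j/c_j<|J|$. Choose $j\in J$ with $q_j<c_j$ and delete it from $J$. The non-fractional players alone place a load greater than $\ell_j(\alpha)-c_j$ on $j$, and their bundles never change again.

The procedure stops after at most $m$ deletions. Every deleted resource satisfies the claim, and every remaining one has load exactly $\ell_j(\alpha)$. ∎

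*Proof of Theorem 4.2.* If $n\le2m$, take $x=0$, $\lambda=0$, and $E=N$. Otherwise, choose a reserve of maximum volume. By Lemma 4.3, all bundles of the players outside $A$ are small.

Consider the configuration LP of the players $N\setminus A$ with the full capacities $u$. Let $\alpha$ be an optimal vertex, let $\rho'$ be its value, and let $\lambda$ be an optimal dual price vector. The set $F$ of fractional players has at most $m$ members. Put $E=A\cup F$.

The bundles $y_i$ of the players in $A$ are given by the reserve. For $i\in F$, choose $y_i$ by Lemma 4.4. For $i\notin E$, let $y_i$ be the only bundle in the support of $\alpha_i$. These last bundles are demanded at $\lambda$, and their sum is at most $u$.

If $\lambda_j>0$, then $\ell_j(\alpha)=u_j$, and so
$$\ell_j(y)=\sum_{i\notin A}y_{ij}+\sum_{i\in A}y_{ij}>(u_j-c_j)+(c_j-1)=u_j-1.$$
Integrality gives $\ell_j(y)\ge u_j$. Lemma 4.1, applied to $y$ and $P=N\setminus E$, now yields a clearing pair $(x,\lambda)$ in which the players outside $E$ have regret zero. By duality for the players $N\setminus A$,
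$$\mu(\lambda)=\rho'+\sum_{i\in A}v_i(\lambda)\le\sum_{i\notin E}\pi_i(x_i)+\sum_{i\in F}V_i+\sum_{i\in A}V_i.$$
Subtracting $\pi(x)$ proves the regret bound. ∎

The players in $E$ may have negative utility. The model permits this, and the loss is counted in their regret.

### 4.2. Regret Bounds via Integrality Ratios

The next bounds do not depend on $m$ either.

**Theorem 4.5.** *In a downward-closed market with nonnegative valuations, the following statements hold.*

*(a) $r^*\le3\rho$.*

*(b) For every $\bar x\in X(u)$ with $\pi(\bar x)>0$, there is $x\in X(u)$ with*
$$\pi(x)\ge\frac{\pi(\bar x)}2,\qquad\pi_x^{\mathrm{LP}}\le7\rho,\qquad\frac{\pi_x^{\mathrm{LP}}}{\pi(x)}\le10\,\frac{\rho}{\pi(\bar x)}.$$

Choosing $\bar x$ welfare-optimal and recalling $\pi_x^{\mathrm{LP}}\ge\rho$ gives a two-sided comparison.

**Corollary 4.6.** *A downward-closed market with nonnegative valuations and $\mathrm{OPT}>0$ satisfies*
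$$\frac\rho{\mathrm{OPT}}\le\min_{x\in X(u):\,\pi(x)>0}\frac{\pi_x^{\mathrm{LP}}}{\pi(x)}\le10\,\frac\rho{\mathrm{OPT}}.$$

Part (a) also shows that $\rho\ge(1+\epsilon)\mathrm{OPT}$ with $\epsilon>0$ implies $r^*\le3(1+1/\epsilon)\,\iota^*$. In these markets, $r^*/\iota^*$ can therefore be large only if $\rho/\mathrm{OPT}$ is close to one.

*Proof of Theorem 4.5.* Fix $\bar x\in X(u)$, a weight $\theta\ge0$, and a minimizer $\lambda^*$ of $\mu$. For $q\in\mathbb R_+^m$, let
$$G(q)=\sum_j\lambda_j^*\min\{q_j,2u_j\},\qquad\text{so that}\qquad0\le G(q)\le2(\lambda^*)^\top u\le2\rho.$$
For a possibly infeasible profile $z\in X$, let $w_i(z)=\pi_i(\bar x_i)$ if $z_i=\bar x_i$, and $w_i(z)=0$ otherwise. Put $w(z)=\sum_iw_i(z)$ and define the potential
$$\Phi(z)=G(\ell(z))+\theta\,w(z).$$

We associate a clearing pair with $z$. Let $\lambda_j=\lambda_j^*$ if $\ell_j(z)\ge u_j$, and $\lambda_j=0$ otherwise. Obtain $x$ from Lemma 4.1 with $P=\{i:z_i=\bar x_i\}$. Then $(x,\lambda)$ is a clearing pair, and $\pi(x)\ge w(z)$ because valuations are nonnegative.

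Let $y_i$ be demanded at $\lambda$, and write $g_i=\Phi(y_i,z_{-i})-\Phi(z)$ and $q=\ell(z)$. If $\lambda_j\ne\lambda_j^*$, then $q_j+y_{ij}<2u_j$. Therefore
$$\begin{aligned}v_i(\lambda)-v_i(\lambda^*)&\le(\lambda^*-\lambda)^\top y_i\\&\le G(q-z_i+y_i)-G(q-z_i)\\&\le g_i+\theta\,w_i(z)+G(q)-G(q-z_i).\end{aligned}$$
A concave function $\varphi$ with $\varphi(0)=0$ satisfies $\varphi(t)-\varphi(t-s)\le(s/t)\varphi(t)$ for $0\le s\le t$ and $t>0$. Applying this to each summand of $G$ gives
$$\sum_i\bigl(G(q)-G(q-z_i)\bigr)\le G(q)\le2\rho.$$
Summing over the players and using $\lambda^\top u\le(\lambda^*)^\top u$, we obtain
$$\mu(\lambda)\le3\rho+\theta\,w(z)+\sum_ig_i.\tag{3}$$

Now let $z$ maximize $\Phi$, so that all $g_i\le0$. Taking $\theta=0$ proves (a).

For (b), take $\theta=4\rho/\pi(\bar x)$. Then
$$2\rho+\theta\,w(z)\ge\Phi(z)\ge\Phi(\bar x)\ge4\rho.\tag{4}$$
Hence $\pi(\bar x)/2\le w(z)\le\pi(\bar x)$. By Theorem 2.1 and (3),
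$$\pi_x^{\mathrm{LP}}\le\mu(\lambda)\le3\rho+4\rho\,\frac{w(z)}{\pi(\bar x)}\le\min\Bigl\{7\rho,\ 10\rho\,\frac{w(z)}{\pi(\bar x)}\Bigr\}.$$
Together with $\pi(x)\ge w(z)$, this proves (b). ∎

### 4.3. XOS Valuations

**Definition 4.7** (XOS Valuations). In a binary downward-closed market, $\pi_i$ is *XOS* if every $z\in X_i$ has a *supporting vector* $a\in\mathbb R^m$. This means that $a$ vanishes outside the support of $z$, that $a^\top z=\pi_i(z)$, and that $a^\top y\le\pi_i(y)$ for all bundles $y\le z$.

Restrictions of ordinary XOS functions to downward-closed families have this property. So do restrictions of normalized submodular functions, monotone or not: take the marginal values along any ordering of $z$.

For an integer $b\ge1$, define
$$\varepsilon_b=\Bigl(\sum_{s\ge0}\ \prod_{t=1}^s\frac b{b+t}\Bigr)^{-1}.$$

**Theorem 4.8.** *Consider a binary downward-closed market with XOS valuations, and let $b=\min_ju_j$. Some clearing pair satisfies*
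$$\mathrm{Reg}(x,\lambda)\le\varepsilon_b\,\pi(x)\le\min\Bigl\{\frac1{e-1},\frac1{\sqrt b}\Bigr\}\,\pi(x).$$

By Theorem 2.1, this allocation has $\pi(x)\ge(1-1/e)\,\pi_x^{\mathrm{LP}}$. The ratio that Feige (2009) achieves against $\rho$ can thus be achieved against the larger, allocation-dependent LP value. We need the following weights, whose properties are verified in Appendix A.

**Lemma 4.9.** *The sequence $(\varepsilon_b)$ is decreasing, $\varepsilon_1=1/(e-1)$, and $\varepsilon_b\le1/\sqrt b$. For $\varepsilon\ge\varepsilon_b$, define*
$$f(k)=1\quad(0\le k\le b),\qquad f(k+1)=\max\{0,\ kf(k)/b-\varepsilon\}\quad(k\ge b).$$
*Then $f$ is nonincreasing, and all $k\ge0$ satisfy*
$$kf(k)+b\bigl(1-f(k+1)\bigr)\le(1+\varepsilon)\min\{k,b\}.\tag{5}$$

*Proof of Theorem 4.8.* Let $\varepsilon\ge\varepsilon_b$. For each resource $j$, let $f_j$ be the function from Lemma 4.9 with $u_j$ in place of $b$. The lemma applies because $\varepsilon_{u_j}\le\varepsilon_b$.

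Fix a supporting vector for every player and bundle, and call the bundle *admissible* if this vector is nonnegative. The empty bundle is admissible. So is every bundle $y$ demanded at prices $\lambda\ge0$. Indeed, if $y_j=1$ and $e_j$ is the $j$th unit vector, then $a_j\ge\pi_i(y)-\pi_i(y-e_j)\ge\lambda_j$.

Let $z$ be a possibly infeasible profile of admissible bundles with supporting vectors $a_1,\dots,a_n$. For $s\ge0$, put $k_j(s)=|\{i:a_{ij}>s\}|$. Define a potential and nonnegative prices by
$$\Psi(z)=\sum_j\int_0^\infty\sum_{t=1}^{k_j(s)}f_j(t)\,ds,\qquad\lambda_j=\int_0^\infty\bigl(1-f_j(k_j(s)+1)\bigr)\,ds.$$
Both integrands vanish for large $s$.

Give resource $j$ to the $u_j$ players with the largest positive entries $a_{ij}$, or to all players with positive entries if there are fewer. The resulting allocation $x\le z$ is feasible, and
$$\pi(x)\ge\sum_ia_i^\top x_i=\sum_j\int_0^\infty\min\{k_j(s),u_j\}\,ds.\tag{6}$$
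If $j$ is slack, then $k_j(s)+1\le u_j$ for all $s$, so $\lambda_j=0$. Hence $(x,\lambda)$ is a clearing pair.

Let $y_i$ be demanded at $\lambda$, with supporting vector $a'$, and put $g_i=\Psi(y_i,z_{-i})-\Psi(z)$. Removing player $i$ does not increase $k_j(s)$, and $f_j$ is nonincreasing. Therefore
$$\Psi(y_i,z_{-i})-\Psi(0,z_{-i})\ge\sum_{j:\,y_{ij}=1}\int_0^{a'_j}f_j(k_j(s)+1)\,ds\ge\sum_{j:\,y_{ij}=1}(a'_j-\lambda_j)=v_i(\lambda).$$
On the other hand,
$$\sum_i\bigl(\Psi(z)-\Psi(0,z_{-i})\bigr)=\sum_{i,j}\int_0^{a_{ij}}f_j(k_j(s))\,ds=\sum_j\int_0^\infty k_j(s)f_j(k_j(s))\,ds.$$
Combining these two relations with (5) and (6) gives
$$\begin{aligned}\mu(\lambda)&\le\sum_ig_i+\sum_j\int_0^\infty\Bigl[k_j(s)f_j(k_j(s))+u_j\bigl(1-f_j(k_j(s)+1)\bigr)\Bigr]ds\\&\le\sum_ig_i+(1+\varepsilon)\,\pi(x).\end{aligned}\tag{7}$$

Take $\varepsilon=\varepsilon_b$ and let $z$ maximize $\Psi$ among the profiles of admissible bundles. Then all $g_i\le0$, and (7) yields $\mathrm{Reg}(x,\lambda)\le\varepsilon_b\,\pi(x)$. ∎

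## 5. Polynomial-Time Approximation Algorithms

We work under the computational assumptions of Duguet et al. (2025, Section 5). Capacities are encoded in binary, and values are rational with a known polynomial bound on their encoding length. Each player has polynomial-time valuation and demand oracles. Running times are polynomial in $n$, $m$, and the encoding length.

A demand oracle separates over the dual of the configuration LP. For any set of players, an optimal vertex and optimal dual prices can therefore be computed in polynomial time (Grötschel et al. 1993).

**Theorem 5.1.** *Fix a rational $\delta\in(0,1]$. Under these assumptions, clearing pairs with the following guarantees can be computed deterministically in polynomial time.*

*(a) In a binary market with $\|u\|_1\ge2$, given $\bar x\in X(u)$:*
$$\pi(x)\ge\pi(\bar x),\qquad\mathrm{Reg}(x,\lambda)\le\min\{n,2\|u\|_1-2\}\,\bigl(\rho-\pi(\bar x)\bigr).$$

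*(b) In a downward-closed market: the guarantees of Theorem 4.2.*

*(c) In a downward-closed market with nonnegative valuations, given $\bar x\in X(u)$ with $\pi(\bar x)>0$:*
$$\pi(x)\ge\pi(\bar x)/2,\qquad\mathrm{Reg}(x,\lambda)\le(7+\delta)\rho.$$

*(d) In the setting of Theorem 4.8, given a polynomial-time oracle for rational supporting vectors and a rational $\varepsilon\in[\varepsilon_b,1]$:*
$$\mathrm{Reg}(x,\lambda)\le(\varepsilon+\delta)\,\pi(x).$$

For comparison, suppose that a welfare algorithm returns $\bar x$ with $\pi(\bar x)\ge\rho/\beta$. For general valuations, the reduction of Duguet et al. keeps $\bar x$ and guarantees regret $(1-1/\beta)(1+(n-1)u_{\max})\rho$. Under its hypotheses, part (c) removes the dependence on $n$ and $u_{\max}$ and gives up at most half of the welfare.

*Proof.* If $\rho=0$, then all $V_i=0$ and $(0,0)$ is an exact equilibrium. Assume $\rho>0$.

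(a) Process the players with $\bar x_i=0$ one by one. Query the demand of the current player at price zero on the currently slack resources and at a price above all values on the others. If the answer has positive utility, it uses only slack resources, and we assign it to her. The set of slack resources only shrinks, so one pass produces a maximal $x$ with $\pi(x)\ge\pi(\bar x)$. Starting from a minimizer of $\mu$, return the better of the two price vectors in the proof of Theorem 3.2.

(b) We may assume $n>2m$. The proof of Theorem 4.2 only needs the bundles in the support of $\alpha$ to be small. Start with any $2m$ players and empty bundles as the reserve, and solve the LP of the other players. If its support contains a bundle that is not small, perform the exchange of Lemma 4.3 and solve the LP again.

The volume always lies between $1$ and $(1+2mu_{\max})^m$. Hence there are $O(m^2\log(1+2mu_{\max}))$ exchanges. The subsequent rounding and rationing steps take polynomial time.

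(c) Use the potential $\Phi$ with $\theta=4\rho/\pi(\bar x)$ and start at $z=\bar x$. While some $g_i$ exceeds $\delta\rho/n$, replace $z_i$ by $y_i$ and recompute prices and demands. Since $0\le\Phi\le6\rho$, there are at most $6n/\delta$ replacements. The potential never decreases, so (4) remains valid and gives the welfare bound. At termination, (3) gives $\mu(\lambda)\le(7+\delta)\rho$.

(d) Use the potential $\Psi$ and start at $z=0$. Stop as soon as the associated pair satisfies $\mu(\lambda)\le(1+\varepsilon+\delta)\pi(x)$. Until then, (7) gives
$$\sum_ig_i\ge\frac{\delta}{1+\varepsilon+\delta}\,\mu(\lambda)\ge\frac{\delta\rho}3.$$
Replace $z_i$ by $y_i$ for a player with the largest $g_i$. Since $0\le\Psi(z)\le\pi(z)\le n\rho$, there are at most $3n^2/\delta$ replacements. All integrals are finite sums, and only the rational weights $f_j(k)$ with $k\le n+1$ occur in them. ∎

## 6. Lower Bounds

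### 6.1. The Role of Downward Closure

Theorems 4.2 and 4.5 have no analogue for arbitrary strategy spaces, even with a single resource.

**Example 6.1.** Let $u=3$, and let $n\ge2$ players have $X_i=\{0,2\}$ and $\pi_i(2)=1$. Then $\mathrm{OPT}=1$ and $\rho=3/2$. Every feasible allocation leaves slack and forces price zero. At least $n-1$ players thus have regret one, and $\pi_x^{\mathrm{LP}}=n$ for every $x\in X(u)$.

Downward closure does not make the factor in (1) constant. This is why Corollary 4.6 is stated for ratios.

**Example 6.2.** Take $n=m\ge2$ and capacities $U\ge2$. Player 1 can receive up to $U-1$ units of every resource. Each other player can receive up to $U$ units of any one resource. The value of a bundle is its number of units.

Fractionally, players $2,\dots,n$ can together take one unit of every resource, because $(n-1)U\ge n$. Hence $\rho=nU$. Integrally, each binding resource requires a different one of these $n-1$ players. Thus $\mathrm{OPT}=nU-1$, $\iota^*=1$, and every $x\in X(u)$ has a slack resource.

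Once the constraint of that resource is deleted, players $2,\dots,n$ can each take $U$ units of it, while player 1 keeps her largest bundle. Consequently,
$$\pi_x^{\mathrm{LP}}\ge n(U-1)+(n-1)U,\qquad r^*\ge(n-1)(U-1)\,\iota^*.$$
Letting $n$ and $U$ grow shows that the constant $3$ in Theorem 4.5(a) cannot be reduced below $1$. Likewise, the constant $10$ in Corollary 4.6 cannot be reduced below $2$.

### 6.2. Lower Bounds via Integrality Gaps

Both conclusions of Theorem 4.2 are optimal up to a factor of three.

**Example 6.3.** Let $d\ge2$. Each of $m$ resources has capacity $2d-1$ and two players of its own. Each player can receive up to $d$ units of her resource. She has value one for $d$ units and zero for fewer. This is a union of $m$ separate markets, each with integrality gap $1-1/d$. Every clearing pair therefore has at least $m$ players with positive regret and total regret at least $m(1-1/d)$, although all $V_i$ equal one.

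For Theorem 4.8, we use the standard product construction for XOS valuations; compare Feige (2009) and, for the constant at larger capacities, Barman et al. (2022).

**Example 6.4.** Take $n=bk$ players, resources $R=\{1,\dots,k\}^n$ of capacity $b$, and $X_i=\{0,1\}^R$. Let $S_{it}$ be the set of resources whose $i$th coordinate is $t$, and put $\pi_i(S)=\max_t|S\cap S_{it}|$. Giving weight $1/k$ to each $S_{it}$ shows $\rho\ge b|R|$.

In an integral allocation, each player draws her value from a single set $S_{it}$. The number $B$ of these sets containing a uniformly random resource is binomial with parameters $bk$ and $1/k$. Hence $\mathrm{OPT}\le|R|\,\mathbb E\min\{B,b\}$. As $k\to\infty$, this expectation tends to
$$b-\sum_{t<b}(b-t)\frac{e^{-b}b^t}{t!}=b(1-p_b),\qquad\text{where }p_b=\frac{e^{-b}b^b}{b!}.$$
Since $r(x)\ge\rho-\pi(x)$, no constant below $p_b/(1-p_b)$ can replace $\varepsilon_b$ in Theorem 4.8. This lower bound equals $1/(e-1)$ for $b=1$ and is asymptotic to $1/\sqrt{2\pi b}$.

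## Appendix A. Proof of Lemma 4.9

Put $q_s=\prod_{t=1}^sb/(b+t)$, so that $1/\varepsilon_b=\sum_{s\ge0}q_s$. Each $q_s$ with $s\ge1$ increases with $b$, so $\varepsilon_b$ decreases. For $b=1$, we have $q_s=1/(s+1)!$ and hence $\varepsilon_1=1/(e-1)$.

For $s\ge1$, we have $sq_s=b(q_{s-1}-q_s)$. Summation gives $\sum_ssq_s=b$ and $\sum_ss^2q_s=b/\varepsilon_b$. The Cauchy–Schwarz inequality then yields $b^2\le b/\varepsilon_b^2$, that is, $\varepsilon_b\le1/\sqrt b$.

For $k<b$, the left-hand side of (5) equals $k$. For $k\ge b$, inequality (5) follows from $bf(k+1)\ge kf(k)-b\varepsilon$.

It remains to show that $f$ is nonincreasing. For $k\ge b$, let
$$\tilde f(k)=\varepsilon\sum_{s\ge0}\ \prod_{t=0}^s\frac b{k+t}.$$
This function is positive and decreasing. It satisfies $\tilde f(b)=\varepsilon/\varepsilon_b\ge1$ and $\tilde f(k+1)=k\tilde f(k)/b-\varepsilon$. By induction, $f(k)\le\tilde f(k)$ for all $k\ge b$. Consequently,
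$$\Bigl(\frac kb-1\Bigr)f(k)\le\Bigl(\frac kb-1\Bigr)\tilde f(k)=\varepsilon+\tilde f(k+1)-\tilde f(k)\le\varepsilon.$$
Thus $kf(k)/b-\varepsilon\le f(k)$. Since $f(k)\ge0$, we conclude that $f(k+1)\le f(k)$. ∎
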